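# Optimal estimation of lacunary wavelet series under arbitrary dependence across scales

Claude

*Autonomous unpublished manuscript*

We determine how much dependence across scales can reduce the Bayes $L^2$ risk of a lacunary wavelet series observed in Gaussian noise, when the locations at each level are uniformly distributed. If the function belongs to a Sobolev space whose order depends only on the noise, we obtain the smallest risk over all couplings of the levels, with its exact asymptotic constant. Otherwise, we construct a coupling under which the observation of all levels determines the function without error. In the model of Gamboa and Loubes, with $[2^{\eta j}]$ coefficients of size $2^{-\alpha j}$ at level $j$ and noise variance $\sigma^2/n$, every coupling has a risk of order $(\log n/n)^{1+(1-\eta)/(2\alpha)}$ if $\eta<2\alpha+\frac12$, and some coupling has zero risk if $\eta\geq 2\alpha+\frac12$.

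*Keywords:* Bayes risk; couplings; lower bounds; multifractal analysis; wavelet bases

## 1. Introduction

Lacunary wavelet series are among the simplest random multifractal functions (Jaffard 2000; Aubry and Jaffard 2002). At level $j$, about $2^{\eta j}$ randomly placed coefficients equal $2^{-\alpha j}$ and the others vanish. Gamboa and Loubes (2005) used this law as a prior for denoising. For $\alpha<\frac12$, they bounded the quadratic risk of a truncated posterior mode by $C\log n/n$.

One of their motivations is that Besov norms ignore correlations between the locations of large coefficients. Their prior, however, draws the levels independently. In this paper we ask how far the risk can fall if this independence is dropped. We keep the law of each level and allow any dependence between levels. This changes neither the histograms of the coefficients nor the spectrum of singularities.

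The answer is a dichotomy. If $\eta<2\alpha+\frac12$, every coupling of the levels has a Bayes risk of order $(\log n/n)^{1+(1-\eta)/(2\alpha)}$. Dependence then affects only the constant, and we compute the best one by solving a scalar fixed point equation. If $\eta\geq2\alpha+\frac12$ and all levels are observed, some coupling allows exact reconstruction at every noise level.

We prove the dichotomy for finite sums of lacunary series, and for a family of noises that includes white noise. In white noise, no coupling improves the rate, even by a logarithmic factor. With a constant noise variance and two components, a coupling can improve it by a power of $n$.

Earlier work addresses different questions. Gloter and Hoffmann (2010) obtained minimax rates in white noise for functions with a given spectrum. A minimax lower bound needs only one unfavourable prior, whereas ours must hold for the most favourable prior. Gamboa and Loubes (2007) and Loubes and Paindaveine (2011) studied inference on $(\alpha,\eta)$. Particular dependence structures were used for denoising by Crouse *et al.* (1998) and Ambler and Silverman (2009), and Durand (2008) carried out the multifractal analysis of a Markov tree model. To our knowledge, the risk has not previously been optimized over all couplings.

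Our lower bound uses the planting argument of Achlioptas and Coja-Oghlan (2008), in the Bayesian form of Mossel *et al.* (2022). It also uses a truncated second moment, as in Niles-Weed and Zadik (2020). We combine these tools so that infinitely many levels are controlled through their marginal laws alone. The matching upper bound adapts Shannon's (1948) random coding to prescribed marginals.

Section 2 describes the models. Section 3 gives the risk for independent levels and for the best coupling. Section 4 treats exact reconstruction, and Section 5 discusses the scope of the results. Technical lemmas and proofs are in the Appendix.

## 2. Multifractal models with dependent levels

### 2.1. Couplings of the Bernoulli constrained model

Let $\psi$ be a Meyer wavelet and let $\psi_{jk}$ be the periodization of $\psi(2^j\cdot-k)$, for $k\in\Lambda_j=\{0,\dots,2^j-1\}$. These functions are orthogonal in $L^2([0,1])$, and $\|\psi_{jk}\|_2^2=2^{-j}$. Fix $K\geq1$ and

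$$0<\alpha_1<\dots<\alpha_K,\qquad 0<\eta_1<\dots<\eta_K<1 .$$

When $K=1$ we write $\alpha$ and $\eta$. A pair $c=(i,j)$, with $1\le i\le K$ and $j\geq1$, is called a *layer*. Put $s_c=[2^{\eta_ij}]$, the integer part, and let $\Omega_c$ be the family of subsets of $\Lambda_j$ of size $s_c$. To $S=(S_c)\in\prod_c\Omega_c$ we associate

$$f=\sum_{j\geq1}\sum_{k\in\Lambda_j}w_{jk}\psi_{jk},\qquad w_{jk}=\sum_{i=1}^K2^{-\alpha_ij}1_{k\in S_{ij}}. \tag{2.1}$$

Level $0$ would be deterministic and is omitted.

A *coupling* is a law $\Pi$ for $S$ under which, for each $j$, the vector $(S_{1j},\dots,S_{Kj})$ is uniform on $\Omega_{1j}\times\dots\times\Omega_{Kj}$. We denote by $\mathcal C$ the set of couplings, and by $\Pi_0$ the one with independent levels. For $K=1$, $\Pi_0$ is the Bernoulli constrained model of Gamboa and Loubes (2005). The spectrum found by Jaffard (2000) does not depend on the coupling.

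**Proposition 2.1.** *Let $K=1$ and $\Pi\in\mathcal C$. Almost surely, all pointwise Hölder exponents of $f$ lie in $[\alpha,\alpha/\eta]$, and for each $h$ in this interval the points with exponent $h$ form a set of Hausdorff dimension $\eta h/\alpha$.*

### 2.2. Observations

Fix $\sigma>0$ and $\kappa\geq0$. We observe

$$d_{jk}=w_{jk}+\frac{\sigma2^{\kappa j}}{\sqrt n}\,\xi_{jk},\qquad j\geq1,\ k\in\Lambda_j, \tag{2.2}$$

where the $\xi_{jk}$ are independent standard Gaussian variables, independent of $S$. The case $\kappa=0$ is the sequence model of Gamboa and Loubes. Because of the normalization of $\psi_{jk}$, the continuous white noise model $f(x)\,dx+\sigma n^{-1/2}dW(x)$ corresponds to $\kappa=\frac12$. The parameters are known, and the Bayes risk is

$$R_n(\Pi)=\inf_{\hat f}\mathrm E_\Pi\|\hat f-f\|_2^2 .$$

Put $a_i=\alpha_i+\kappa$ and, for $c=(i,j)$,

$$\mu_c=\frac{\sqrt n\,2^{-a_ij}}{\sigma},\qquad \ell_c=(1-\eta_i)j\log2 .$$

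The standardized observations are

$$y_{jk}=\frac{\sqrt n\,d_{jk}}{\sigma 2^{\kappa j}}=\sum_i\mu_{ij}1_{k\in S_{ij}}+\xi_{jk}.$$

We attach three numbers to each layer:

$$v_c=2^{-(1+2\alpha_i)j}s_c,\qquad H_c=s_c\ell_c,\qquad r_c=\min\Big(1,\frac{\mu_c^2}{2\ell_c}\Big).$$

They are its energy, its entropy to first order, and its truncated signal-to-noise ratio. Finally, set

$$\rho=\min_i\frac{1+2\alpha_i-\eta_i}{2a_i},\qquad \theta=\max_i\frac{\eta_i}{2a_i},\qquad \gamma=\min_i\frac{1+2\alpha_i-\eta_i}{\eta_i}.$$

## 3. Bayesian estimation

### 3.1. Independent levels

We begin with the benchmark. It rests on the classical threshold $\sqrt{2\ell_c}$ for a sparse Gaussian vector (Donoho *et al.* 1992); see Abraham *et al.* (2024) for the Gaussian transition window in multiple testing. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *For all values of the parameters,*

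$$\max_{\Pi\in\mathcal C}R_n(\Pi)=R_n(\Pi_0)\asymp\Big(\frac{\log n}{n}\Big)^{\rho}.$$

*If $K=1$, then $R_n(\Pi_0)\sim\sum_cv_c\,\Phi(\sqrt{2\ell_c}-\mu_c)$.*

For $K=1$ and $\kappa=0$ we have $\rho=1+(1-\eta)/(2\alpha)$. The bound $\log n/n$ can therefore be improved by a power of $n$.

### 3.2. The most favourable dependence

For $x>0$, define

$$G_n(x)=\sum_cr_c\min(H_c,x),\qquad V(x)=\sum_cv_c\Big(1-\frac{x}{H_c}\Big)_+ .$$

For large $n$, the equation

$$G_n(x)=x \tag{3.1}$$

has a unique positive solution $B_n$ (Lemma A.1). The following theorem is our main result.

**Theorem 3.2.** *Assume that*

$$\eta_i<2a_i+\tfrac12,\qquad i=1,\dots,K. \tag{3.2}$$

*Then, as $n\to\infty$,*

$$\inf_{\Pi\in\mathcal C}R_n(\Pi)\sim V(B_n)\asymp\Big(\frac{\log n}{n}\Big)^{\theta\gamma}. \tag{3.3}$$

*The infimum is taken separately for each $n$. Its order is attained by a single coupling, which depends on neither $n$ nor $\sigma$.*

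To interpret (3.1), suppose that the layers share a message of entropy $x$. Since layer $c$ is uniform, the message can fix about $\min(H_c,x)/\ell_c$ of its points, and each of these conveys $r_c\ell_c$ units of information. Thus $B_n$ is the entropy of the largest message that can be read, and $V(B_n)$ is the energy of the points that it leaves undetermined. The theorem says that no other form of dependence does better.

If $K=1$, then $\theta\gamma=\rho$. If $\kappa=\frac12$, then (3.2) always holds and $\gamma=1/\theta-1$, so that $\theta\gamma=1-\theta=\rho$. This gives the following consequence.

**Corollary 3.3.** *Assume that $\kappa=\frac12$, or that $K=1$ and (3.2) holds. Then $R_n(\Pi)\asymp(\log n/n)^\rho$ uniformly over $\Pi\in\mathcal C$.*

**Remark 3.1.** The gain in the constant can be large. Take $K=1$, $\kappa=0$ and $(\alpha,\eta)=(0.1,0.4)$, as in the simulations of Gamboa and Loubes. Let $J$ be the last level with $r_{1J}=1$. Then

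$$\liminf_n\frac{G_n(H_{1,J+19})}{H_{1J}}\geq\sum_{m\leq0}2^{0.4m}+\sum_{m=1}^{19}2^{0.2m}+2^{7.6}\sum_{m\geq20}2^{-0.2m}>197>2^{7.6}.$$

Hence $B_n\geq H_{1,J+19}$ for large $n$, and $V(B_n)\le\sum_{j\ge J+20}v_{1j}$. Since $R_n(\Pi_0)\geq(1-o(1))\sum_{j\geq J+2}v_{1j}$, the best coupling asymptotically divides the risk by at least $2^{14.4}>20\,000$.

**Remark 3.2.** With two components, the exponent itself can change. Take $\kappa=0$, $(\alpha_1,\eta_1)=(0.1,0.4)$ and $(\alpha_2,\eta_2)=(0.3,0.8)$. Then (3.2) holds, $\rho=\frac43$ and $\theta\gamma=2$.

**Remark 3.3.** Adding up the capacities of the layers would give $G_n(\infty)=\sum_cr_cH_c$ in place of $B_n$. This sum is infinite as soon as $\eta_i\geq2a_i$ for some $i$. We bound instead the overlap between $S$ and a draw from its posterior law.

## 4. Exact reconstruction

Condition (3.2) cannot be weakened, even to allow equality.

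**Theorem 4.1.** *Assume that $\eta_i\geq2a_i+\frac12$ for some $i$. There exist $\Pi\in\mathcal C$ and an estimator $\hat f$ based on all the observations (2.2), neither depending on $n$ or $\sigma$, such that $\hat f=f$ almost surely under $\Pi$, for every $n$ and $\sigma$.*

In this construction, each pair of consecutive levels stores one bit about the coarser levels in the sign of a correlation. Each of the two levels, taken alone, is independent of that bit.

**Remark 4.1.** The function (2.1) belongs to the $L^2$ Sobolev space of order $t$ exactly when $2t<1+2\alpha_i-\eta_i$ for all $i$. Hence some coupling has zero risk for all $n$ if and only if $f$ lies outside the Sobolev space of order $\frac14-\kappa$. The same gap of $\frac14$ between the regularities of signal and noise occurs in the equivalence of Gaussian measures (Cheridito 2001).

## 5. Concluding remarks

The lower bound in Theorem 3.2 uses only that each $S_c$ is uniform. It remains valid if the parameters are unknown, or if only finitely many levels are observed. It does not cover priors that cluster the coefficients within a level, as tree models typically do. In white noise, Corollary 3.3 shows that a prior on the series (2.1) must change the law of individual levels in order to improve the rate.

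Our couplings are extremal examples, and we do not propose them as models for data. Those that attain the exact constant depend on $n$ and are decoded by exhaustive search. We do not know whether a single coupling attains this constant for all large $n$.

## Appendix

### A.1. Technical lemmas

Write $B=B_n$, and let $J_i$ be the last level $j$ with $r_{ij}=1$. Then

$$2^{J_i}\asymp(n/\log n)^{1/(2a_i)} .$$

For fixed integers $L,M\geq1$, put

$$\mathcal D_L=\{(i,j):|j-J_i|\leq L\},\qquad \mathcal W_M=\{c:H_c\leq MB\},\qquad \bar V(x)=\sum_{c:\,H_c>x}v_c .$$

The inequalities $(N/t)^t\leq\binom Nt\leq(eN/t)^t$, together with $t\log(eu/t)\leq u$ for $u=2^{\eta_ij}\le 2s_c$, give

$$\log|\Omega_c|\geq H_c,\qquad \log\binom{2^j}{t}\leq t\ell_c+2s_c\quad(0\leq t\leq s_c). \tag{A.1}$$

A *quantile map* onto a finite set $\mathcal T$ is a map $[0,1)\to\mathcal T$ that takes each value on an interval of length $1/|\mathcal T|$.

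**Lemma A.1.** *There are constants $b\in(0,\frac12]$ and $C$, depending only on the parameters of the model, such that the following hold for large $n$.*

(i) *$B$ is well defined, and $\max_iH_{iJ_i}\leq B\asymp(n/\log n)^\theta\log n$.*

(ii) *$G_n(x)\leq x-b(x-B)$ for $x\geq B$, and $G_n(x)\geq x+b(B-x)$ for $B/2\leq x\leq B$.*

(iii) *For each $\delta>0$ there is $L$, independent of $n$, with $\sum_{c\notin\mathcal D_L}r_c\min(H_c,B)\leq\delta B$.*

(iv) *$V(x)\asymp\bar V(x)\asymp(x/\log x)^{-\gamma}$ as $x\to\infty$. For fixed $\epsilon\in(0,\frac12)$ and $M$,*

$$|V((1\pm\epsilon)B)-V(B)|\leq C\epsilon V(B),\qquad \bar V(MB)\leq CM^{-\gamma}V(B).$$

(v) *For fixed $L$, the layers of $\mathcal D_L$ lie on distinct levels, and $\mathcal D_L\subset\mathcal W_M$ if $M\geq M_0(L)$. For fixed $M$, $|\mathcal W_M|=O(\log n)$ and $\sum_{c\in\mathcal W_M}s_c=O(B/\log n)$.*

**Lemma A.2.** *Let $T$ be a uniform subset of size $t$ of a set of size $N$, and let $A$ be a fixed subset. For $u,z>0$,*

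$$\mathrm Ee^{u|T\cap A|}\leq\exp\Big(\frac{t|A|}{N}(e^u-1)\Big),\qquad P(|T\cap A|\geq z)\leq2^t\Big(\frac{|A|}N\Big)^z .$$

The next lemma is the planting argument.

**Lemma A.3.** *Let $S$ have law $\Pi$ on a finite set, and let $Y$ have a positive density $p_S$ given $S$. Given $(S,Y)$, draw $S'$ from the posterior law of $S$ given $Y$. For every positive density $q$, measurable set $\mathcal A$ and $t>0$,*

$$P((S,S',Y)\in\mathcal A)\leq e^{-t}+e^t\,\mathrm E_{\otimes}\int1_{\mathcal A}(S,S',y)\frac{p_S(y)p_{S'}(y)}{q(y)}\,dy,$$

*where, under $\mathrm E_\otimes$, $S$ and $S'$ are independent with law $\Pi$.*

**Lemma A.4.** *There is $j_0$ with the following property. For each $\tau>0$ and all sufficiently large $L$, one can recover the $w_{jk}$ with $j<j_0$ and the $S_{ij}$ with $j_0\leq j\leq J_i-L$, with total error probability $O(n^{-\tau})$ uniformly in $S$.*

**Lemma A.5.** *Let $S_c$ be uniform on $\Omega_c$, and let $y=\mu1_{S_c}+\xi$ with $\xi$ standard Gaussian. As $j\to\infty$, uniformly in $\mu>0$,*

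$$s_c^{-1}\mathrm E\|1_{S_c}-\mathrm E(1_{S_c}\mid y)\|^2=\Phi(\sqrt{2\ell_c}-\mu)+o(1).$$

### A.2. Proofs

All the estimators below satisfy $|\hat w_{jk}|\leq K2^{-\alpha_1j}$, so their loss is bounded by a constant.

**Proof of Theorem 3.1.** The Bayes estimator for $\Pi_0$ treats each level separately, so its risk is the same under every coupling. Hence $R_n(\Pi)\leq R_n(\Pi_0)$.

Apply Lemma A.4 with $\tau>\rho$, and estimate the remaining layers by zero. The risk is at most

$$K\sum_i\sum_{j>J_i-L}v_{ij}+O(n^{-\tau})=O((\log n/n)^\rho).$$

Conversely, let $i$ attain $\rho$, and reveal all layers except $c=(i,J_i+1)$. Since $\mu_c<\sqrt{2\ell_c}$, Lemma A.5 gives $R_n(\Pi_0)\geq(\frac12-o(1))v_c\asymp(\log n/n)^\rho$.

For $K=1$, apply Lemma A.5 to every level $j>J_1-L$. The errors add up to $o((\log n/n)^\rho)$. For large $L$, the other levels contribute $O(n^{-\tau})$ to the risk, by Lemma A.4. They also contribute $O(n^{-\tau})$ to the stated sum, because $\mu_{1j}-\sqrt{2\ell_{1j}}\geq(2^{a_1L}-1)\sqrt{2\ell_{1J_1}}$ on these levels. □

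**Proof of Theorem 3.2: lower bound.** Fix $\epsilon\in(0,\frac12)$ and put $\delta=b\epsilon/8$. By Lemma A.1(ii),

$$G_n(x)\leq(1-4\delta)x\leq(1-\delta)(1-3\delta)x\qquad\text{for }x\geq(1+\epsilon)B. \tag{A.2}$$

The integer $L$ will be chosen in Step 3 in terms of $\delta$. Fix $M\geq M_0(L)$. Call a layer $(i,j)$ *coarse* if $j\leq J_i$, *critical* if $J_i<j\leq J_i+L$, and *fine* otherwise. All estimates are uniform in $\Pi\in\mathcal C$.

*Step 1: separating the layers.* For large $n$, each level contains at most one critical layer. We can therefore choose weights $\omega_c\geq\delta/K$ such that $\sum_i\omega_{ij}=1$ for each $j$, and $\omega_c\geq1-\delta$ for critical $c$. Consider the observations

$$Y_c=\nu_c1_{S_c}+\zeta_c,\qquad \nu_c=\mu_c/\sqrt{\omega_c},$$

where the $\zeta_c$ are independent standard Gaussian vectors, independent of $S$. The vectors $\sum_i\sqrt{\omega_{ij}}\,Y_{ij}$ have the same joint law with $S$ as the standardized data. It is thus enough to bound from below the Bayes risk given $Y$.

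We shall count only the loss on the finitely many levels that meet $\mathcal W_M$. By martingale convergence, we may restrict $S$ and $Y$ to the levels $j\leq\bar J$, provided that our bounds are uniform in all large $\bar J$.

Let $S'$ be a draw from the posterior law, and put

$$I_c=|S_c\cap S'_c|,\qquad X=\max_{c\in\mathcal W_M}\ell_cI_c .$$

We claim that

$$P(X\geq(1+\epsilon)B)\to0. \tag{A.3}$$

*Step 2: the reference density.* Let $\mathcal E$ be the event that $\sum_{k\in S_c}|Y_{ck}-\nu_c|\leq s_c$ for every critical $c$. There are $KL$ critical layers, their sizes tend to infinity, and $\mathrm E|\zeta_{ck}|<1$. Hence $P(\mathcal E)\to1$.

Apply Lemma A.3 with $\mathcal A=\mathcal E\cap\{X\geq(1+\epsilon)B\}$, $t=\delta B$ and a product density $q=\prod_cq_c$. For fixed $S,S'$, the integral factorizes over the layers. Write $p_T$ for the density of $\mathcal N(\nu_c1_T,\mathrm{Id})$.

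For a coarse layer, let $q_c$ be the average of $p_T$ over $T\in\Omega_c$. Then $p_{S'_c}/q_c\leq|\Omega_c|$, so by (A.1) the factor is at most $\exp(H_c+2s_c)$.

For a critical layer, let $q_c=p_\emptyset$. Then

$$\frac{p_{S_c}(y)p_{S'_c}(y)}{q_c(y)}=p_{S_c\cup S'_c}(y)\exp\Big(\sum_{k\in S_c\cap S'_c}\big(\nu_cy_k-\tfrac12\nu_c^2\big)\Big).$$

Because of $\mathcal E$, the factor is at most

$$\exp\big(\tfrac12\nu_c^2I_c+\nu_cs_c\big)\leq\exp\Big(\frac{r_c\ell_cI_c}{1-\delta}+\nu_cs_c\Big),\qquad\text{with }\nu_c=O(\sqrt{\log n}).$$

For a fine layer, let $q_c$ be the Gaussian density with identity covariance and all means equal to $\nu_cs_c2^{-j}$. For such Gaussian densities with mean vectors $m,m',m_0$, we have $\int p_mp_{m'}/p_{m_0}=\exp\langle m-m_0,m'-m_0\rangle$. The factor is therefore

$$\exp\big(\nu_c^2(I_c-\bar I_c)\big),\qquad \bar I_c=s_c^22^{-j}.$$

Suppose that $X\geq(1+\epsilon)B$. A coarse layer has $r_c=1$ and $H_c\leq B\leq X$. A critical layer has $\ell_cI_c\leq\min(H_c,X)$. By Lemma A.1(v) and (A.2), the logarithm of the product of the coarse and critical factors is at most

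$$\frac{G_n(X)}{1-\delta}+o(B)\leq(1-\delta)X-2\delta B+o(B).$$

Consequently,

$$P(\mathcal A)\leq e^{-\delta B}+e^{-\delta B+o(B)}\,\mathrm E_\otimes\exp\Big((1-\delta)X+\sum_{c\text{ fine}}\nu_c^2(I_c-\bar I_c)\Big). \tag{A.4}$$

*Step 3: removing the dependence.* For a fine layer $c=(i,J_i+m)$, put $\lambda_c=\delta/(2Km^2)$ and $u_c=\nu_c^2/\lambda_c$. Since $\sum_c\lambda_c\leq\delta$, Hölder's inequality bounds the expectation in (A.4) by

$$(\mathrm E_\otimes e^X)^{1-\delta}\prod_{c\text{ fine}}\big(\mathrm E_\otimes e^{u_c(I_c-\bar I_c)}\big)^{\lambda_c}. \tag{A.5}$$

Since $\bar I_ce^{\ell_c}\leq s_c$, Lemmas A.2 and A.1(v) give

$$\mathrm E_\otimes e^X\leq\sum_{c\in\mathcal W_M}\mathrm E_\otimes e^{\ell_cI_c}\leq\sum_{c\in\mathcal W_M}e^{s_c}=e^{o(B)} .$$

Next, $\mu_{i,J_i+1}^2<2\ell_{i,J_i+1}\le 4\ell_{iJ_i}$ and $\omega_c\geq\delta/K$. Hence

$$u_c\leq C_\delta\, m^22^{-2a_im}\ell_{iJ_i},$$

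where $C_\delta$ does not depend on $L$. Choose $L$ so that $C_\delta m^22^{-2a_im}\leq\frac12$ for all $m>L$ and all $i$. By Lemma A.2,

$$\log\mathrm E_\otimes e^{u_c(I_c-\bar I_c)}\leq\bar I_c(e^{u_c}-1-u_c)\leq\bar I_cu_c^2e^{u_c}.$$

Moreover, $\bar I_c\leq2^{\eta_iJ_i}e^{-\ell_{iJ_i}}2^{(2\eta_i-1)m}$. The logarithm of the product over fine layers in (A.5) is therefore at most

$$C'_\delta\sum_i2^{\eta_iJ_i}\,\ell_{iJ_i}^2e^{-\ell_{iJ_i}/2}\sum_{m\geq1}m^22^{(2\eta_i-1-4a_i)m}.$$

The inner series converges by (3.2). Since $2^{\eta_iJ_i}=O(B)$ and $\ell_{iJ_i}\to\infty$, the whole expression is $o(B)$, uniformly in $\bar J$. Thus $P(\mathcal A)\to0$, which proves (A.3).

*Step 4: from overlaps to risk.* Let $w'$ be the coefficients associated with $S'$. The Bayes risk on level $j$ is $2^{-j-1}\mathrm E\sum_k(w_{jk}-w'_{jk})^2$.

Suppose that $k\in S_{ij}\triangle S'_{ij}$, and let $l\leq i$ be the first component for which $k\in S_{lj}\triangle S'_{lj}$. Then, as $j\to\infty$,

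$$|w_{jk}-w'_{jk}|\geq2^{-\alpha_lj}-\sum_{l'>l}2^{-\alpha_{l'}j}\geq(1-o(1))2^{-\alpha_ij}.$$

There are $2(s_{ij}-I_{ij})$ such positions. The layers with $B<H_c\leq MB$ satisfy $j\sim(\log_2B)/\eta_i$, so they lie on distinct levels, which tend to infinity. Using (A.3), we obtain

$$R_n(\Pi)\geq(1-o(1))\sum_{B<H_c\leq MB}v_c\,\mathrm E\Big(1-\frac{\ell_cI_c}{H_c}\Big)\geq(1-o(1))\big[V((1+\epsilon)B)-\bar V(MB)\big].$$

Let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$, and apply Lemma A.1(iv). □

**Proof of Theorem 3.2: upper bound.** Keep $\epsilon$ and $\delta=b\epsilon/8$, and put $x=(1-\epsilon)B$. Now take $L$ from Lemma A.1(iii), and fix $M\geq M_0(L)$. A probability is called *negligible* if it is $O(n^{-\tau})$ for every $\tau$.

*Step 1: the coupling.* Put $t_c=\min(s_c,[x/\ell_c])$ for $c\in\mathcal W_M$, and $t_c=0$ otherwise. Let $\mathcal T_j$ be the set of $K$-tuples of subsets of $\Lambda_j$ with sizes $t_{1j},\dots,t_{Kj}$. Only $O(\log n)$ levels have $|\mathcal T_j|>1$.

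If $(i,j)\in\mathcal W_M$ and $l<i$, then $H_{lj}=O(B^{\eta_l/\eta_i}\log n)=o(B)$. Hence (A.1) gives

$$\log|\mathcal T_j|\leq x+o(B)\qquad\text{uniformly in }j .$$

Let $Q=\lceil e^{x+\delta B}\rceil$. For each $j$, take a quantile map $\phi_j$ onto $\mathcal T_j$ and a permutation $\pi_j$ of $\{0,\dots,Q-1\}$. Draw a message $U$ uniformly in $\{0,\dots,Q-1\}$ and, independently, $Z$ uniformly in $[0,1)$. Define

$$(T_{ij})_{i\le K}=\phi_j\Big(\frac{\pi_j(U)+Z}{Q}\Big),\qquad (T_{ij}(u))_{i\le K}=\phi_j\Big(\frac{\pi_j(u)}Q\Big).$$

Obtain $S_c$ by adding to $T_c$ a uniform subset of size $s_c-t_c$ of its complement, independently for each layer.

The tuple $(T_{ij})_i$ is exactly uniform on $\mathcal T_j$, so the law of $S$ belongs to $\mathcal C$ for every choice of permutations. This tuple differs from $(T_{ij}(U))_i$ with probability at most $|\mathcal T_j|/Q$. Thus $T_c=T_c(U)$ for all $c$, outside an event of negligible probability.

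*Step 2: decoding the message.* For $c=(i,j)\in\mathcal D_L$, let

$$A_c=\{k:y_{jk}>(1-\delta)\mu_c\}.$$

Accept $u$ if $|T_c(u)\cap A_c|\geq(1-\delta)t_c$ for all $c\in\mathcal D_L$. Let $\hat U$ be the smallest accepted message, or $0$ if there is none. To analyse this rule, take the $\pi_j$ independent and uniform. On $\mathcal D_L$, we have $\ell_c\asymp\log n$, $r_c$ is bounded away from zero, and $t_c$ exceeds a positive power of $n$.

A point $k\in T_c$ can be missing from $A_c$ only if $\xi_{jk}\leq-\delta\mu_c$, which has probability $o(1)$. By Hoeffding's inequality, $U$ is rejected with negligible probability.

Next, put $z_c=2^je^{-(1-3\delta)r_c\ell_c}\geq2^{\eta_ij}e^{3\delta\ell_c}$. The set $\bigcup_{l\leq i}S_{lj}$ has $o(z_c)$ points. Any other point of $A_c$ satisfies

$$\xi_{jk}>(1-\delta)\mu_c-\sum_{l>i}\mu_{lj}=(1-\delta-o(1))\mu_c .$$

The number of $k$ satisfying this inequality is binomial, with mean at most $2^je^{-(1-2\delta)r_c\ell_c}=o(z_c)$. By Chernoff's bound, $|A_c|\leq z_c$ for all $c\in\mathcal D_L$, outside an event of negligible probability.

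Condition on $U$, on the $\pi_j(U)$ and on data for which these inequalities hold. For $u\neq U$, the tuples $(T_{ij}(u))_i$ are independent across levels. Each takes any given value with probability at most

$$\frac{Q/|\mathcal T_j|+1}{Q-1}\leq\frac2{|\mathcal T_j|}.$$

The layers of $\mathcal D_L$ lie on distinct levels. By Lemma A.2, $u$ is therefore accepted with probability at most

$$\prod_{c\in\mathcal D_L}2^{1+t_c}(z_c2^{-j})^{(1-\delta)t_c}\leq\exp\Big(-(1-4\delta)\sum_{c\in\mathcal D_L}r_c\ell_ct_c+o(B)\Big).$$

By Lemma A.1(iii), the sum is at least $G_n(x)-\delta B-O(\log n)$. By Lemma A.1(ii), $x+8\delta B\leq G_n(x)\leq B$. So the last bound is at most $\exp(-x-3\delta B+o(B))$, and its sum over $u\neq U$ is negligible.

We can therefore fix the permutations so that $T_c(\hat U)=T_c$ for all $c$, outside an event of negligible probability.

*Step 3: the risk.* Put $\hat w_{jk}=\sum_i2^{-\alpha_ij}1_{k\in T_{ij}(\hat U)}$. When decoding succeeds, the loss is

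$$\sum_j2^{-j}\Big\|\sum_i2^{-\alpha_ij}1_{S_{ij}\setminus T_{ij}}\Big\|^2,$$

and only layers with $H_c>x$ contribute. The diagonal terms add up to

$$\sum_cv_c(1-t_c/s_c)\leq V(x)+\bar V(MB)+o(\bar V(x)).$$

Two distinct layers $c,c'$ on level $j$ satisfy $\mathrm E|S_c\cap S_{c'}|=s_cs_{c'}2^{-j}$. Their cross term thus has expectation at most $2^{-(1-\eta_K)j}(v_c+v_{c'})$, and the cross terms add up to $o(\bar V(x))$. By Lemma A.1(iv),

$$\inf_{\Pi\in\mathcal C} R_n(\Pi)\leq(1+C\epsilon+CM^{-\gamma}+o(1))V(B).$$

Together with the lower bound, this proves the equivalence in (3.3). The order of $V(B)$ follows from Lemma A.1(i) and (iv).

*Step 4: a coupling independent of $n$.* Let $i_0$ attain $\theta$. Put $g_{i_0}(j)=j$. For $i\neq i_0$, let $g_i(j)$ be the first level $g$ with $H_{i_0g}\geq2H_{ij}$. Since $g_i(j)\sim j\eta_i/\eta_{i_0}$, the numbers $g_1(j),\dots,g_K(j)$ are distinct for $j\geq j_1$, say.

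Take independent uniform variables $Z_g$ and quantile maps $\phi_c$ onto $\Omega_c$. Set $S_{ij}=\phi_{ij}(Z_{g_i(j)})$ for $j\geq j_1$, and draw the other layers independently and uniformly. This defines an element of $\mathcal C$.

Let $i\neq i_0$, let $j$ be large and put $g=g_i(j)$. The set $S_{i_0g}$ locates $Z_g$ in an interval of length $1/|\Omega_{i_0g}|$. It therefore determines $S_{ij}$, except with probability at most

$$|\Omega_{ij}|/|\Omega_{i_0g}|\leq e^{2s_{ij}-H_{ij}}.$$

These probabilities have a negligible sum over $j>J_i-L$. Apply Lemma A.4 with $\tau>\theta\gamma$ and the corresponding $L$. With probability $1-O(n^{-\tau})$, we recover the contribution of all layers with $H_c\leq x'$, where $x'=\frac12H_{i_0,J_{i_0}-L}\asymp B$. The risk is at most $K\bar V(x')+O(n^{-\tau})=O(V(B))$. □

**Proof of Theorem 4.1.** Fix $i$ with $\eta_i\geq2a_i+\frac12$. Enumerate the indicators $1_{k\in S_c}$, over all $c$ and $k$, as $\chi_1,\chi_2,\dots$. Choose a sequence $(\iota(m))_{m\geq2}$ that takes every positive integer value infinitely often, and such that $\chi_{\iota(m)}$ concerns a level below $2m-1$.

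Draw levels $1$ and $2$ as under $\Pi_0$. For $m\geq2$, put $j=2m-1$ and $N=2^j$, and draw levels $j$ and $j+1$ as follows. Attach fresh independent uniform marks to the positions of every layer on these two levels, except $(i,j)$. Copy the $N$ marks of $(i,j)$ from the left half of $(i,j+1)$ if $\chi_{\iota(m)}=1$, and from its right half otherwise. Let $S_c$ consist of the positions of the $s_c$ smallest marks of layer $c$.

Given the earlier pairs of levels, the marks within either level are independent and uniform. The construction therefore defines an element of $\mathcal C$.

Consider the statistic

$$D_m=N^{-1/2}\sum_{k<N}y_{jk}(y_{j+1,k}-y_{j+1,N+k}).$$

We compute its moments given the sets and noise on the levels below $j$. Constants may now depend on $n$ and $\sigma$, but not on $m$.

Suppose that $\chi_{\iota(m)}=1$. Write $s=s_{ij}\leq s'=s_{i,j+1}$. Let $S^{\mathrm L}$ and $S^{\mathrm R}$ be the two halves of $S_{i,j+1}$, viewed as subsets of $\Lambda_j$. Terms involving the noise or two independent layers have mean zero, so the mean of $D_m$ is

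$$N^{-1/2}\mu_{ij}\mu_{i,j+1}\big(\mathrm E|S_{ij}\cap S^{\mathrm L}|-\mathrm E|S_{ij}\cap S^{\mathrm R}|\big).$$

The sets $S_{ij}$ and $S^{\mathrm L}$ are initial segments for the same marks. Hence $|S_{ij}\cap S^{\mathrm L}|=\min(s,|S^{\mathrm L}|)\geq|S^{\mathrm L}|s/s'$, and the right-hand side has mean $s/2$. Given the left marks, the law of $S^{\mathrm R}$ is invariant under permutations, so $\mathrm E|S_{ij}\cap S^{\mathrm R}|=ss'/(2N)=o(s)$. For some $c_0>0$ and all large $m$, the mean of $D_m$ is thus at least

$$c_0\,2^{(\eta_i-2a_i-1/2)j}\geq c_0 .$$

By symmetry, it is at most $-c_0$ when $\chi_{\iota(m)}=0$.

The variance of $D_m$ is bounded. Indeed, given the marks, its $N$ summands are independent with bounded variances, since $\mu_c\leq\sqrt n/\sigma$. Its mean given the marks is a function of at most $3KN$ independent marks. Changing one mark exchanges at most one point in each of two sets, and so changes this function by $O(N^{-1/2})$. The Efron–Stein inequality then bounds its variance by a constant.

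Fix $p\geq1$ and consider the indices $m$ with $\iota(m)=p$. The centred $D_m$ are martingale differences with bounded variances, so their averages tend to zero almost surely. The averages of the $D_m$ are therefore eventually positive if $\chi_p=1$, and eventually negative if $\chi_p=0$. Almost surely this recovers every $\chi_p$, and hence $f$. Since $n$ and $\sigma$ enter the statistics only through a common positive factor, the estimator does not depend on them. □

**Proof of Proposition 2.1.** We follow the covering approach of Jaffard (2000), with distances taken on the circle, and use two known results.

First, the Hölder exponent at $x$ of a uniformly Hölder function is

$$\liminf_{j\to\infty}\min_k\frac{\log|w_{jk}|}{\log(2^{-j}+|x-k2^{-j}|)}$$

(Jaffard 1989). Here it equals $\alpha/\beta(x)$, where

$$\beta(x)=\limsup_{j\to\infty}\,-j^{-1}\log_2\big(2^{-j}+\mathrm{dist}(x,2^{-j}S_{1j})\big)\leq1 .$$

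Second, let $g$ be a dimension function with $g(r)/r$ monotone, and let $r_m\to0$. If the limsup of the balls with centres $x_m$ and radii $g(r_m)$ has full Lebesgue measure, then the limsup of the balls with the same centres and radii $r_m$ has the same $g$-Hausdorff measure as the circle (Beresnevich and Velani 2006).

A block of $\lceil j^22^{(1-\eta)j}\rceil$ consecutive positions misses $S_{1j}$ with probability at most $e^{-j^2/2}$. The first Borel–Cantelli lemma needs no independence. It shows that, almost surely for all large $j$, the balls of radius $j^22^{-\eta j}$ centred on $2^{-j}S_{1j}$ cover the circle. In particular, $\beta(x)\geq\eta$ everywhere.

Let $t\in[\eta,1]$. Covering by the balls of radius $2^{-t'j}$, with $t'<t$, shows that $\{\beta\geq t\}$ has dimension at most $\eta/t$. Take $g(r)=r^{\eta/t}(t^{-1}\log_2r)^2$ near zero, so that $g(2^{-tj})=j^22^{-\eta j}$. By the second result, $\{\beta\geq t\}$ has infinite $g$-measure. The set $\{\beta>t\}$ has zero $g$-measure, being a countable union of sets of dimension less than $\eta/t$. Hence $\{\beta=t\}$ has dimension $\eta/t$. □

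**Proof of Lemma A.1.** For $m\geq1$, whenever the layers exist,

$$H_{i,J_i-m}\leq C2^{-\eta_im}H_{iJ_i},\quad H_{i,J_i+m}\leq Cm2^{\eta_im}H_{iJ_i},\quad r_{i,J_i+m}\leq C2^{-2a_im}. \tag{A.6}$$

Put $\bar H=\max_iH_{iJ_i}\asymp(n/\log n)^\theta\log n$. Then $G_n(\bar H)\geq\bar H$, while

$$\frac{G_n(t\bar H)}{\bar H}\leq C+C\sum_i\sum_{m\geq1}2^{-2a_im}\min(m2^{\eta_im},t)=o(t)$$

as $t\to\infty$, uniformly in $n$. The continuous function $G_n(x)/x$ equals $\sum_cr_c>1$ up to $\min_cH_c$, and is strictly decreasing afterwards. So (3.1) has a unique root, which lies in $[\bar H,C\bar H]$. This proves (i), and (iii) then follows from (A.6).

For (ii), let $i$ attain $\bar H$ and take $c^*=(i,J_i-m)$ with $m$ fixed and large. Then $r_{c^*}=1$, and $bB\leq H_{c^*}\leq B/2$ for some constant $b>0$. The function $(G_n(x)-H_{c^*})/x$ is non-increasing on $[B/2,\infty)$. Comparing its value at $x$ with its value $1-H_{c^*}/B$ at $B$ gives both inequalities.

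The first level with $H_{ij}>x$ satisfies $2^{\eta_ij}\asymp x/\log x$. Summing geometric series gives the order of $\bar V$ and the estimates on $\mathcal W_M$. The rest of (iv) follows from $\frac12\bar V(2x)\leq V(x)\leq\bar V(x)$ and

$$|V((1\pm\epsilon)x)-V(x)|\leq2\epsilon\bar V(x/2).$$

Finally, $|J_i-J_l|\to\infty$ for $i\neq l$, and (A.6) gives $\mathcal D_L\subset\mathcal W_M$ for large $M$. □

**Proof of Lemma A.2.** List the points of $T$ in random order. Any $m$ given entries of the list all belong to $A$ with probability at most $(|A|/N)^m$. For the first bound, expand $\prod_{k\in T}(1+(e^u-1)1_{k\in A})$. For the second, take a union bound over the sets of $\lceil z\rceil$ entries. □

**Proof of Lemma A.3.** Let $p$ be the marginal density of $Y$. Then $P(p(Y)<e^{-t}q(Y))\leq e^{-t}$. The triple $(S,S',Y)$ has density $\Pi(S)\Pi(S')p_S(y)p_{S'}(y)/p(y)$, and $1/p\leq e^t/q$ outside that event. □

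**Proof of Lemma A.4.** Choose $j_0$ so that $\sum_{l>i}\mu_{lj}\leq\mu_{ij}/4$ for all $i$ and all $j\geq j_0$. For $j<j_0$, round $d_{jk}$ to the nearest possible value of $w_{jk}$. The error probability is exponentially small in $n$.

For large $n$ we have $J_1>\dots>J_K$. On a level $j\geq j_0$, treat the components with $j\leq J_i-L$ in increasing order of $i$: subtract the layers already found, and threshold at $\mu_{ij}/2$. This succeeds if $|\xi_{jk}|<\mu_{ij}/4$ for all the relevant $i,j,k$. There are polynomially many such conditions, and each fails with probability at most $2\exp(-2^{2a_iL}\ell_{iJ_i}/16)$. Since $\ell_{iJ_i}\asymp\log n$, it suffices to take $L$ large. □

**Proof of Lemma A.5.** Put $t=\sqrt{2\ell_c}$. Thresholding at $t$ has normalized risk at most

$$\Phi(t-\mu)+2^js_c^{-1}\Phi(-t)\leq\Phi(t-\mu)+2/t .$$

Conversely, let $p_k=P(k\in S_c\mid y)$. The normalized Bayes risk is $s_c^{-1}\mathrm E\sum_{k\in S_c}(1-p_k)$. Exchanging two positions shows that the $p_k$ are ordered like the $y_k$. They add up to $s_c$. For fixed $\epsilon>0$, the inequality $y_k\leq t-\epsilon$ therefore implies

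$$p_k\leq s_c/\#\{l:\xi_l>t-\epsilon\}.$$

The denominator is binomial, and the ratio of its mean $2^j\Phi(\epsilon-t)$ to $s_c$ tends to infinity. The right-hand side thus tends to zero in probability, and it does not depend on $\mu$. So the normalized risk is at least $\Phi(t-\epsilon-\mu)-o(1)\geq\Phi(t-\mu)-\epsilon-o(1)$. □
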